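\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\herdisc}{herdisc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{Near-Optimal Boxplots for Every Finite Family of Subgroups\\ under Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploratory analysis compares boxplots across many overlapping subgroups of very different sizes, and all of them must share one privacy budget. We determine the best achievable accuracy, up to polylogarithmic factors, for every family of subgroups of a finite covariate space and for responses on a finite grid. For $(\epsilon,\delta)$-differential privacy with $\epsilon\leq1$ and $\delta>0$, we give one mechanism that draws all the boxplots from at most $n$ records. Its rank error on subgroups of size at most $s$, for every $s\geq4/\epsilon$, is $\widetilde O(\Psi(s)/\epsilon)$. Here $\Psi(s)$ is the largest factorization norm of a submatrix of the family's incidence matrix with at most $\epsilon n/4$ columns and at most $\epsilon s/4$ ones per row. When $\delta\leq1/n$ and the grid has at least $n$ values, we prove a matching lower bound for every family and every such $s\leq n$. The same characterization holds for the worst-case error of arbitrary counting queries, at every database size and every size of the true count. As an example, for all discs in a planar grid, the optimal rank error is $\widetilde\Theta(s^{1/4}\epsilon^{-3/4})$ as long as that grid has at least $\epsilon s$ points.
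\end{abstract}

\section{Introduction}

A boxplot is seldom drawn alone. An analyst compares prices across boroughs, then across room types, then across combinations of the two, and then looks more closely at whichever neighborhood seems unusual. Under differential privacy \citep{Dwork06}, all of these plots draw on the same budget.

\citet{Ramsay24} introduced a private boxplot for a single sample and showed that its box is estimated at a nearly optimal rate. In their case study, the budget is divided among the visualizations by a rule of thumb, and the misleading plots come from small subgroups. They identify optimal budget allocation as a major obstacle to private exploratory analysis. We study this problem when the subgroups available to the analyst form a known family, which may be very large:
\begin{center}
\textbf{How accurate can the boxplots of a given family of subgroups be,\\ as a function of subgroup size?}
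\end{center}

The dependence on size matters. In a subgroup with $s$ records, sampling alone moves the median by about $\sqrt s$ ranks, so an error that is harmless for a large subgroup can ruin a small one. Existing theory covers either the structure of the family or the size of the subgroup. Factorization mechanisms are nearly optimal for each family of counts when the dataset is large \citep{NTZ13,ENU20}. For smaller datasets, their projected versions are nearly optimal for the error averaged over the family \citep{NTZ13,Nikolov15}. Neither guarantee improves for small subgroups. The mechanism of \citet{PREM25} does improve for small counts, but its guarantee ignores the structure of the family. No such guarantee can be smaller than order $\sqrt{s/\epsilon}$, which is already the size of the sampling error. Appendix~\ref{app:lit} reviews this literature.

We answer the question for $(\epsilon,\delta)$-differential privacy with $\epsilon\leq 1$ and $\delta>0$, for finitely many covariate and response values. The answer is a function $\Psi(s)$, the \emph{profile} of the family (Definition~\ref{def:profile}). The notation $\widetilde O,\widetilde\Theta$ hides powers of the logarithm in \eqref{eq:Lambda} below. Our results are as follows.
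\begin{itemize}
\item One mechanism answers any family of counting queries so that, simultaneously, every count with true value $s$ has error $\widetilde O((1+\Psi(s))/\epsilon)$ (Theorem~\ref{thm:counts}).
\item The same bound holds for the rank error of the box of every subgroup of size $s$. The extremes that determine the whiskers are accurate to $\widetilde O(1/\epsilon)$ ranks for every family (Theorem~\ref{thm:box}).
\item If $\delta\leq1/n$, every private mechanism has error $\Omega(\Psi(s)/\epsilon)-1$ on some count of size at most $s$. The same is true of medians and quartiles if the response has at least $n$ possible values (Theorem~\ref{thm:lower}). This holds for each family separately.
\end{itemize}
To our knowledge, this is the first characterization of the error in terms of the size of the true answer that holds for every family. Even the case $s=n$ appears to be new. For counting queries, it extends the small-database results of \citet{NTZ13} and \citet{Nikolov15} from average error to worst-case error.

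The characterization also lets us ask a statistical question:
\begin{center}
\textbf{When is the privacy error of every boxplot smaller than its sampling error?}
\end{center}
Up to logarithmic factors, the worst-case rank error can be kept below $\sqrt s$ exactly when $\Psi(s)$ is below $\epsilon\sqrt s$. Section~\ref{sec:case} computes the profile of the family of all discs on a map. For that family the privacy error grows only as $s^{1/4}$, and its dependence on the size of the whole dataset is polylogarithmic.

\section{Preliminaries}

A record is a pair $(j,y)$. Its \emph{type} $j$ lists its covariates and lies in a set $\cU$ with $N$ elements. Its response $y$ lies in $[H]=\{1,\ldots,H\}$. A dataset is a multiset of at most $n$ records, where $n$ is public. We are given subgroups $G_1,\ldots,G_m\subseteq\cU$, not all empty. Their incidence matrix is $A\in\{0,1\}^{m\times N}$, with rows $a_1,\ldots,a_m$.

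For a measure $\mu$ and a function $f$ on $\cU$, write $\mu(f)=\sum_j\mu_jf_j$. Let $x_j$ be the number of records of type $j$, so that subgroup $q$ has size $s_q=x(a_q)$. The \emph{rank error} of $v\in[H]$ as a $p$th quantile of this subgroup is the distance from $ps_q$ to the interval
\[
\big[\,\#\{\text{responses in }G_q\text{ that are}<v\},\ \#\{\text{responses in }G_q\text{ that are}\leq v\}\,\big].
\]
The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant. Vector norms are Euclidean.

\subsection{Differential privacy}

Two datasets are adjacent if one is obtained from the other by adding a record. Replacing a record takes two such steps, so our mechanisms also protect against replacement after $\epsilon$ and $\delta$ are rescaled by constants.

\begin{definition}
A mechanism $M$ is $(\epsilon,\delta)$-differentially private if
$\Pr(M(\mathbf X)\in S)\leq e^\epsilon\Pr(M(\mathbf X')\in S)+\delta$
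for all adjacent $\mathbf X,\mathbf X'$ and all measurable $S$.
\end{definition}

Throughout, $0<\epsilon\leq1$ and $0<\delta\leq1/2$. For a failure probability $0<\beta\leq1/2$, put
\begin{equation}\label{eq:Lambda}
\Lambda=\log\frac{2mNHn}{\beta\delta}.
\end{equation}

\subsection{The profile of a family}

In a product $LR$, we write $L_q$ for a row of $L$ and $R_j$ for a column of $R$. The factorization norm of a matrix $D$ is
\[
\gamma_2(D)=\min\Big\{\max_q\|L_q\|\colon D=LR,\ \max_j\|R_j\|\leq1\Big\}.
\]
It is the noise level, per query, of releasing $Rx$ with Gaussian noise and then multiplying by $L$. Its standard properties are listed in Appendix~\ref{app:aux}. An empty matrix has norm zero.

\begin{definition}\label{def:profile}
For $r,k\geq0$, let $\Gamma_A(r,k)$ be the maximum of $\gamma_2(D)$ over all submatrices $D$ of $A$ that have at most $k$ columns and at most $r$ ones in each row. Both rows and columns may be deleted. The \emph{profile} is
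\[
\Psi(s)=\Gamma_A(\epsilon s/4,\ \epsilon n/4).
\]
\end{definition}

The profile is nondecreasing. It satisfies $\Psi(s)\leq\sqrt{\epsilon s}$ for all $s$, and $\Psi(s)\geq1$ for $4/\epsilon\leq s\leq n$. If each type belongs to at most $t$ subgroups, then also $\Psi(s)\leq\sqrt t$.

\section{Differentially private boxplots for all subgroups}\label{sec:alg}

We first describe how to estimate the counts $Ax$. Suppose that we have a public guess $\mu$ for $x$ and a decomposition $A=LR+E$. We can release $Rx$ with Gaussian noise and replace $Ex$ by $E\mu$. This works if the rows of $L$ are short and $E\mu$ is close to $Ex$.

The best decomposition depends on $\mu$, while the accuracy required of $\mu$ depends on the decomposition. We therefore alternate between the two. We compute a decomposition, test privately whether $\mu$ predicts its residual rows, and correct $\mu$ if it does not. A type is charged only for the corrections that involve it. Types that use up their allowance are set aside for a later phase.

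The parameters are
\[
I=\lfloor\log_2n\rfloor+1,\qquad B=2(1+\log N),\qquad b=C_1\Lambda^{3/2}/\epsilon,\qquad T=C_2\Lambda b,
\]
where $C_1,C_2$ are sufficiently large universal constants.

A \emph{state} consists of a set $W\subseteq\cU$ of active types and a positive measure $\mu$ on $W$. Functions on $W$ are extended by zero. The following objects are computed from the state, without access to the data.

Put $\nu=\mu/T$. The \emph{level} of row $q$ is the least $l\in\{0,\ldots,I\}$ with $\nu(a_q)\leq16\cdot2^l$, or $I$ if there is none. Let $D^{(l)}$ be the submatrix of $A$ with the rows of level $l$ and the columns in $W$. Choose, by a fixed rule, a decomposition
\begin{equation}\label{eq:dec}
D^{(l)}=L^{(l)}R^{(l)}+E^{(l)},\qquad \max_j\|R^{(l)}_j\|\leq1,
\end{equation}
whose \emph{value}
\[
V_l=\max_{q\text{ of level }l}\big\{\|L_q\|^2+\nu(E_q^2)\big\}
\]
is within one of the smallest possible. Here $L_q,E_q$ are the rows indexed by $q$, and squares of functions are pointwise. For a row $q$ of level $l$, set $v_q=1+\sqrt{V_l}$ and $f_q=E_q/v_q$. Since $|E_{qj}|\leq1+\|L_q\|$, we have
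\begin{equation}\label{eq:f}
\|f_q\|_\infty\leq1,\qquad \mu(f_q^2)\leq T.
\end{equation}
The \emph{tests} of the state are the following $4m+1$ functions on $W$:
\[
-\tfrac14,\qquad -\tfrac14a_q,\qquad \tfrac14f_q^2,\qquad \tfrac14f_q,\qquad -\tfrac14f_q\qquad(q\in[m]).
\]
Only the \emph{score} of a test $g$ involves the data. It is defined by
\[
\operatorname{sc}(g)=x(g-2g^2)-\mu(g).
\]

\begin{algo}[\texttt{ProfileCounts}]\label{alg}
Set $\cU_0=\cU$. For phases $i=0,\ldots,I-1$, do the following.
\begin{enumerate}
\item Set $W=\cU_i$ and $\cU_{i+1}=\emptyset$. Give each $j\in W$ mass $\mu_j=2^{-i}n/N$ and charge zero.
\item Go through the tests of the current state in order. Accept $g$ if $\operatorname{sc}(g)+b\xi>T$, where $\xi$ is a fresh standard logistic variable. Stop at the first acceptance.
\item If $g$ was accepted, multiply each $\mu_j$ by $1+g_j$ and add $g_j^2$ to the charge of $j$. Move every type with charge at least $B$ from $W$ to $\cU_{i+1}$, and return to step 2. Abort, returning zeros, if the phase has had more than $nB$ acceptances.
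\item If all tests were rejected, release $z^{(l)}=R^{(l)}x_W+bZ^{(l)}$ for every level $l$, where $x_W$ is the restriction of $x$ to $W$ and the $Z^{(l)}$ are fresh standard Gaussian vectors. For each row $q$ of level $l$, set
$\tilde s_q^{(i)}=\langle L_q,z^{(l)}\rangle+\mu(E_q)$. This ends the phase.
\end{enumerate}
Return $\tilde s_q=\sum_i\tilde s_q^{(i)}$ for $q\in[m]$.
\end{algo}

Minimizing the value of \eqref{eq:dec} is a semidefinite program in the Gram matrix of the vectors $L_q$ and $R_j$. The number and the size of these programs are polynomial in $m,N,n$. The algorithm never computes the profile.

To draw boxplots, run Algorithm~\ref{alg} on the universe $\cU\times[H]$ with the $2mH$ sets
\begin{equation}\label{eq:sets}
G_q\times\{1,\ldots,v\},\qquad G_q\times\{v,\ldots,H\}\qquad(q\in[m],\ v\in[H]).
\end{equation}
Replace negative estimates by zero, and call the results $\tilde c_q^{\leq}(v)$ and $\tilde c_q^{\geq}(v)$. The rest is post-processing.
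\begin{itemize}
\item The private $p$th quantile is the least $v$ with $\tilde c_q^{\leq}(v)\geq p\,\tilde c_q^{\leq}(H)$. The levels $p=1/4,1/2,3/4$ give the box.
\item The private maximum is the largest $v$ with $\tilde c_q^{\geq}(v)>\alpha(0)$, or $1$ if there is none. Here $\alpha(0)=C\Lambda^6/\epsilon$, as in Theorem~\ref{thm:box}. The private minimum is defined symmetrically.
\item The upper whisker is the smaller of the private maximum and the upper fence, which lies $1.5$ interquartile ranges above the box. The lower whisker is symmetric. Following \citet{Ramsay24}, we display the numbers of responses beyond the whiskers, using $\tilde c_q^{\geq}$ and $\tilde c_q^{\leq}$.
\end{itemize}
We call this procedure \texttt{ProfileBoxplots}. After it has been run once, an analyst can inspect subgroups of the family in any adaptive order at no further privacy cost.

\section{Theoretical results}

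We state the upper bounds first and then the lower bound. The proofs are in Appendix~\ref{app:proofs}. Responses play no role in the first result, so one may take $H=1$ there.

\begin{theorem}\label{thm:counts}
\texttt{ProfileCounts} is $(\epsilon,\delta)$-differentially private. For every dataset with at most $n$ records, with probability at least $1-\beta$,
\[
|\tilde s_q-s_q|\leq C\Lambda^5\,\frac{1+\Psi(s_q)}{\epsilon}\qquad\text{for all }q\in[m].
\]
\end{theorem}

The main step is Lemma~\ref{lem:dec}. It shows that if a random sample of columns has a small factorization norm, then the whole matrix is the sum of a matrix with small factorization norm and a matrix whose rows have small second moments. This is how a quantity defined by small submatrices controls a universe that may be far larger than the dataset.

The other step concerns privacy. A phase may contain nearly as many corrections as there are records, which is too many for ordinary composition. However, the charges for a correction are bounded by the progress it makes in relative entropy. The average charge per record is therefore logarithmic.

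\begin{theorem}\label{thm:box}
\texttt{ProfileBoxplots} is $(\epsilon,\delta)$-differentially private. Let $\alpha(s)=C\Lambda^6(1+\Psi(s))/\epsilon$. For every dataset with at most $n$ records, with probability at least $1-\beta$, the following statements hold for all subgroups with $s_q\geq1$.
\begin{enumerate}
\item[(i)] Every private quantile has rank error at most $2\alpha(s_q)$.
\item[(ii)] The private maximum does not exceed the true maximum, and $O(\Lambda^{12}/\epsilon)$ responses lie above it. The symmetric statement holds for the minimum.
\item[(iii)] If $o$ responses lie beyond a private whisker, the displayed number is within $\alpha(o)$ of $o$.
\end{enumerate}
\end{theorem}

The next theorem shows that the profile cannot be improved. It asks only that each subgroup separately be answered well with probability $1/2$, and it loses no logarithmic factor.

\begin{theorem}\label{thm:lower}
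Suppose that $\delta\leq1/n$ and $s\leq n$. Suppose that an $(\epsilon,\delta)$-differentially private mechanism has one of the following properties on all datasets with at most $n$ records.
\begin{enumerate}
\item[(i)] For each $q$ with $s_q\leq s$, it estimates $s_q$ to within $\alpha$ with probability at least $1/2$.
\item[(ii)] We have $H\geq n$, and there is a fixed $p\in[1/4,3/4]$ such that, for each $q$ with $1\leq s_q\leq s$, it returns a $p$th quantile with rank error at most $\alpha$ with probability at least $1/2$.
\end{enumerate}
Then $1+\alpha\geq c\,\Psi(s)/\epsilon$.
\end{theorem}

Let $\alpha^*(s)$ be the infimum of the values $\alpha$ for which a private mechanism has the accuracy in (ii) with $p=1/2$. Theorems~\ref{thm:box} and \ref{thm:lower} give the characterization.

\begin{corollary}\label{cor:char}
Suppose that $H\geq n$, $0<\delta\leq1/n$ and $4/\epsilon\leq s\leq n$. For every family of subgroups,
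\[
c\,\frac{\Psi(s)}{\epsilon}\ \leq\ 1+\alpha^*(s)\ \leq\ C\Lambda^6\,\frac{\Psi(s)}{\epsilon}.
\]
A single mechanism attains the upper bound for all $s$ and all subgroups at once.
\end{corollary}

The upper bound is attained by releasing the whole distribution function of every subgroup, while the lower bound applies to the medians alone. Under the conditions of the corollary, publishing boxplots in place of distribution functions therefore saves at most a polylogarithmic factor in rank error.

Now suppose that the records are independent and identically distributed. Let $F_q$ be the distribution function of the response in subgroup $q$, and let $\tilde v$ be its private $p$th quantile. Condition on which records lie in $G_q$, apply the Dvoretzky--Kiefer--Wolfowitz inequality, and take a union bound over $q$. With probability at least $1-2\beta$, for all $p$ and all nonempty subgroups,
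\begin{equation}\label{eq:stat}
\operatorname{dist}\big(p,\ [F_q(\tilde v-1),F_q(\tilde v)]\big)\leq\sqrt{\frac{\log(2m/\beta)}{2s_q}}+\frac{2\alpha(s_q)}{s_q}.
\end{equation}
The first term is the usual bound for non-private quantiles. The second is negligible in comparison when $\Lambda^6(1+\Psi(s_q))=o(\epsilon\sqrt{s_q})$.

\section{Case study: every neighborhood on a map}\label{sec:case}

\citet{Ramsay24} compare rental prices across the five boroughs of New York City. Suppose that the analyst may instead choose any center and any radius, and ask for the boxplot of prices in that disc. We take $\cU$ to be a square grid with $N$ points, and the subgroups to be its intersections with closed discs. Then $m=O(N^3)$.

\begin{corollary}\label{cor:discs}
Suppose that $H\geq n$, $0<\delta\leq1/n$ and $4/\epsilon\leq s\leq\min(n,N/\epsilon)$. For the family of discs,
\[
1+\alpha^*(s)=\widetilde\Theta\big(s^{1/4}\epsilon^{-3/4}\big).
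\]
The upper bound does not require $s\leq N/\epsilon$.
\end{corollary}

For constant $\epsilon$, and ignoring logarithms, the available guarantees compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Error for a disc with $s$ records & Type of guarantee\\
\hline
Factorization & $N^{1/4}$ & all discs\\
Factorization and projection & $n^{1/4}$ & average over discs\\
Private multiplicative weights & $n^{1/2}$ & all discs\\
Best bound valid for all families & $s^{1/2}$ & all discs\\
\texttt{ProfileBoxplots} & $s^{1/4}$ & all discs\\
\hline
\end{tabular}
\end{center}
By \eqref{eq:stat}, the sampling term dominates in every disc whose size exceeds $\epsilon^{-3}$ by a sufficiently large polylogarithmic factor.

\section{Discussion}

For a family of subgroups fixed in advance, the best use of an approximate privacy budget is determined by one function of the family, up to logarithmic factors. Small and large subgroups do not have to be traded against each other, since one release is nearly optimal at every size.

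The results have three limitations. First, the logarithmic factors are large and we have not optimized them. We report no experiments and make no claim about performance at moderate sample sizes. Second, the upper bounds require $\delta>0$, whereas \citet{Ramsay24} use pure differential privacy. Pure privacy is governed by a different geometry even for counts \citep{HT10}. Third, the mechanism is optimal for the whole family offered to the analyst. We do not know whether one can match the profile of only those subgroups that an adaptive analyst eventually requests, or the factorization norm of only those types that occur in the data.

\section*{Impact statement}

Privacy noise tends to distort the summaries of small groups the most. Our lower bound identifies distortion that no mechanism can avoid, which may help data curators decide which subgroups to offer. Private boxplots of small subgroups should still be interpreted with caution.

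\begin{thebibliography}{99}

\bibitem[Alexander(1990)]{Alexander90}
Alexander, R. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica}, 10, 1990.

\bibitem[Bun et~al.(2014)]{BUV14}
Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[Cai et~al.(2023)]{CWZ23}
Cai, T.~T., Wang, Y., and Zhang, L. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

\bibitem[Chazelle et~al.(1995)]{CMS95}
Chazelle, B., Matou\v{s}ek, J., and Sharir, M. An elementary approach to lower bounds in geometric discrepancy. \emph{Discrete \& Computational Geometry}, 13, 1995.

\bibitem[Cohen and Lyu(2023)]{CL23}
Cohen, E. and Lyu, X. The target-charging technique for privacy analysis across interactive computations. In \emph{NeurIPS}, 2023.

\bibitem[Cohen et~al.(2015)]{Cohen15}
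Cohen, M.~B., Lee, Y.~T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem[Durfee(2023)]{Durfee23}
Durfee, D. Unbounded differentially private quantile and maximum estimation. In \emph{NeurIPS}, 2023.

\bibitem[Dwork et~al.(2006)]{Dwork06}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Edmonds et~al.(2020)]{ENU20}
Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020.

\bibitem[Ezra(2016)]{Ezra16}
Ezra, E. A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem[Feldman and Zrnic(2021)]{FZ21}
Feldman, V. and Zrnic, T. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.

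\bibitem[Ghazi et~al.(2025)]{PREM25}
Ghazi, B., Guzm\'an, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P., and Sachdeva, S. PREM: Privately answering statistical queries with relative error. In \emph{COLT}, 2025.

\bibitem[Gillenwater et~al.(2021)]{GJK21}
Gillenwater, J., Joseph, M., and Kulesza, A. Differentially private quantiles. In \emph{ICML}, 2021.

\bibitem[Har-Peled and Sharir(2011)]{HS11}
Har-Peled, S. and Sharir, M. Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete \& Computational Geometry}, 45, 2011.

\bibitem[Hardt and Rothblum(2010)]{HR10}
Hardt, M. and Rothblum, G.~N. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[Hardt and Talwar(2010)]{HT10}
Hardt, M. and Talwar, K. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR18}
H\'ebert-Johnson, \'U., Kim, M.~P., Reingold, O., and Rothblum, G.~N. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

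\bibitem[Kaplan et~al.(2021)]{KMS21}
Kaplan, H., Mansour, Y., and Stemmer, U. The sparse vector technique, revisited. In \emph{COLT}, 2021.

\bibitem[Kaplan et~al.(2022)]{KSS22}
Kaplan, H., Schnapp, S., and Stemmer, U. Differentially private approximate quantiles. In \emph{ICML}, 2022.

\bibitem[Lee et~al.(2008)]{LSS08}
Lee, T., Shraibman, A., and \v{S}palek, R. A direct product theorem for discrepancy. In \emph{CCC}, 2008.

\bibitem[Li et~al.(2010)]{Li10}
Li, C., Hay, M., Rastogi, V., Miklau, G., and McGregor, A. Optimizing linear counting queries under differential privacy. In \emph{PODS}, 2010.

\bibitem[Matou\v{s}ek(1992)]{Matousek92}
Matou\v{s}ek, J. Reporting points in halfspaces. \emph{Computational Geometry}, 2, 1992.

\bibitem[Matou\v{s}ek et~al.(2020)]{MNT20}
Matou\v{s}ek, J., Nikolov, A., and Talwar, K. Factorization norms and hereditary discrepancy. \emph{International Mathematics Research Notices}, 2020.

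\bibitem[Matou\v{s}ek et~al.(1993)]{MWW93}
Matou\v{s}ek, J., Welzl, E., and Wernisch, L. Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica}, 13, 1993.

\bibitem[Muthukrishnan and Nikolov(2012)]{MN12}
Muthukrishnan, S. and Nikolov, A. Optimal private halfspace counting via discrepancy. In \emph{STOC}, 2012.

\bibitem[Nikolov(2015)]{Nikolov15}
Nikolov, A. An improved private mechanism for small databases. In \emph{ICALP}, 2015.

\bibitem[Nikolov et~al.(2013)]{NTZ13}
Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: The sparse and approximate cases. In \emph{STOC}, 2013.

\bibitem[Ramsay and Diaz-Rodriguez(2024)]{Ramsay24}
Ramsay, K. and Diaz-Rodriguez, J. Differentially private boxplots. arXiv:2405.20415, 2024.

\bibitem[Smith(2011)]{Smith11}
Smith, A. Privacy-preserving statistical estimation with optimal convergence rates. In \emph{STOC}, 2011.

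\end{thebibliography}

\appendix

\section{Technical proofs}\label{app:proofs}

We begin with the decomposition lemma. A Poisson sample $S$ with intensity $\nu$ is a multiset containing independent $\mathrm{Poisson}(\nu_j)$ numbers of copies of each $j$. We write $D_S$ for the matrix formed from the corresponding columns of $D$, with repetitions.

\begin{lemma}\label{lem:dec}
Let $D$ be a matrix with entries in $\{0,1\}$, and let $\nu$ be a positive measure of total mass $k$ on its columns. Put $\gamma^2=\E\,\gamma_2(D_S)^2$, where $S$ is a Poisson sample with intensity $\nu$. Then $D=LR+E$, where $\max_j\|R_j\|\leq1$ and
\[
\|L_q\|^2+\nu(E_q^2)\leq1+C\gamma^2\log(2+k)\qquad\text{for every row }q.
\]
\end{lemma}

\begin{proof}
We may assume that $D\neq0$, so that $\gamma>0$.

\emph{Step 1: a weighted average of the rows.}
Fix a diagonal matrix $P$ whose diagonal entries $P_q$ are positive and sum to one. Let $d_j$ be the $j$th column of $P^{1/2}D$, and let $\Sigma_S=\sum_{j\in S}d_jd_j^\top$. The trace norm of a product is at most the product of the Frobenius norms. Applying this to an optimal factorization of $D_S$ gives
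\[
\tr\Sigma_S^{1/2}=\|P^{1/2}D_S\|_{\mathrm{tr}}\leq\gamma_2(D_S)\sqrt{|S|}.
\]
Hence $\E\tr\Sigma_S^{1/2}\leq\gamma\sqrt k$. For every column $j$, define
\[
\rho_j(\lambda)=d_j^\top(\Sigma_S+\lambda)^{-1}d_j,\qquad
h_j=\int_0^\infty\frac{\rho_j(\lambda)}{1+\rho_j(\lambda)}\,\frac{d\lambda}{\pi\sqrt\lambda}.
\]
By the Sherman--Morrison formula, $\rho_j/(1+\rho_j)=d_j^\top(\Sigma_{S+j}+\lambda)^{-1}d_j$, where $S+j$ has one more copy of $j$. Mecke's identity (F3) therefore gives
\[
\E\sum_j\nu_jh_j=\E\int_0^\infty\tr\big[\Sigma_S(\Sigma_S+\lambda)^{-1}\big]\frac{d\lambda}{\pi\sqrt\lambda}=\E\tr\Sigma_S^{1/2}.
\]
The last equality uses $\int_0^\infty\sigma^2(\sigma^2+\lambda)^{-1}(\pi\sqrt\lambda)^{-1}d\lambda=\sigma$. We can thus fix a realization of $S$ such that
\[
\sum_j\nu_jh_j+\tr\Sigma_S^{1/2}\leq2\gamma\sqrt k.
\]

Put $\tau=8\gamma/\sqrt k$, $\lambda_0=(\pi\tau)^2$ and $J=\{j\colon h_j\leq\tau\}$. Markov's inequality gives $\nu(J)\geq3k/4$. Let $j\in J$. Since $\rho_j$ is nonincreasing, integrating over $(0,\lambda_0)$ yields
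\[
\tau\geq h_j\geq2\tau\,\frac{\rho_j(\lambda_0)}{1+\rho_j(\lambda_0)}.
\]
So $\rho_j(\lambda)\leq1$ for all $\lambda\geq\lambda_0$.

Let $(u_i)$ be an orthonormal eigenbasis of $\Sigma_S$, with eigenvalues $\sigma_i^2$. Call $i$ large if $\sigma_i^2>\lambda_0$, and small otherwise. For $j\in J$,
\begin{equation}\label{eq:small}
\sum_{i\text{ small}}\langle u_i,d_j\rangle^2\leq2\lambda_0\,\rho_j(\lambda_0)\leq2\lambda_0.
\end{equation}
On $(\lambda_0,\infty)$ we have $\rho_j/(1+\rho_j)\geq\rho_j/2$, and so
\begin{equation}\label{eq:large}
\tau\geq\frac12\sum_{i\text{ large}}\langle u_i,d_j\rangle^2\int_{\sigma_i^2}^\infty\frac{d\lambda}{\pi\sqrt\lambda\,(\sigma_i^2+\lambda)}
=\sum_{i\text{ large}}\frac{\langle u_i,d_j\rangle^2}{4\sigma_i}.
\end{equation}

For each large $i$, let the $i$th column of $L$ be $\sqrt{4\tau\sigma_i}\,P^{-1/2}u_i$, and let
$R_{ij}=\ind{j\in J}\langle u_i,d_j\rangle/\sqrt{4\tau\sigma_i}$.
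Put $E=D\diag(\mathbf 1_J)-LR$. By \eqref{eq:large}, $\|R_j\|\leq1$. For $j\in J$, the $j$th column of $P^{1/2}E$ is the projection of $d_j$ onto the small eigenvectors. Its other columns vanish. By \eqref{eq:small},
\begin{equation}\label{eq:avg}
\sum_qP_q\big\{\|L_q\|^2+\nu(E_q^2)\big\}\leq4\tau\tr\Sigma_S^{1/2}+2\lambda_0k\leq C_0\gamma^2,
\end{equation}
where $C_0=64+128\pi^2$.

\emph{Step 2: all rows.}
Let $\cZ$ be the set of vectors $z$ for which there are weights $w_j\in[0,1]$ and matrices $L,R,E$ satisfying
\[
D\diag(w)=LR+E,\quad \nu(w)\geq3k/4,\quad \max_j\|R_j\|\leq1,\quad \|L_q\|^2+\nu(E_q^2)\leq z_q\ \text{ for all }q.
\]
This set is convex. To combine two solutions with weights $\theta$ and $1-\theta$, average $w$ and $E$, and concatenate the factors after scaling them by $\sqrt\theta$ and $\sqrt{1-\theta}$.

Suppose that $\cZ$ does not meet the open convex set $\{z\colon\max_qz_q<3C_0\gamma^2\}$. A separating hyperplane then gives a probability vector $p$ with $\langle p,z\rangle\geq3C_0\gamma^2$ for all $z\in\cZ$. Apply \eqref{eq:avg} with the average of $p$ and the uniform vector. This gives $z\in\cZ$ with $\langle p,z\rangle\leq2C_0\gamma^2$, a contradiction.

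So there is a solution with $\max_qz_q<3C_0\gamma^2$. Its columns with $w_j\geq1/2$ have $\nu$-mass at least $k/2$. On those columns, replace $L$ by $2L$, $R_j$ by $R_j/(2w_j)$, and $E_{qj}$ by $E_{qj}/w_j$. This decomposes those columns of $D$ with value at most $12C_0\gamma^2$.

\emph{Step 3: all columns.}
Repeat the argument on the remaining columns. Their value of $\gamma$ is no larger, because deleting columns does not increase $\gamma_2$. After $O(\log(2+k))$ rounds, the remaining mass is at most one. Put the remaining columns entirely into $E$, which adds at most one to each $\nu(E_q^2)$. Finally, concatenate the factors from all rounds. Each column is used in only one round, so $\|R_j\|\leq1$, and the values add.
\end{proof}

Next we prove privacy. The point of the proof is that the charges for accepted tests also pay for the rejected ones.

\begin{lemma}\label{lem:priv}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-differentially private.
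\end{lemma}

\begin{proof}
Let $x$ and $x'$ differ, in either direction, by one record of type $j$. The transcript consists of all test outcomes and all Gaussian releases. It has bounded length and determines the output. The next test or matrix is always a function of the preceding transcript. Let $\cL=\sum_t\cL_t$ be the log likelihood ratio of the transcript under $x$ relative to $x'$, written as a sum over steps. Expectations are under $x$. Put $\lambda=2\log(1/\delta)/\epsilon\geq1$.

Condition on the past, and suppose that step $t$ is a test $g$. Let $o_t\in\{0,1\}$ indicate acceptance, and let $p$ be its probability under $x$. Because the noise is logistic, the log odds of acceptance under $x$ exceed those under $x'$ by
\[
\Delta_t=\pm(g_j-2g_j^2)/b,\qquad |\Delta_t|\leq2|g_j|/b.
\]
Hence $e^{\cL_t}=e^{\Delta_to_t}\{1+p(e^{-\Delta_t}-1)\}$. Put $u=\lambda\Delta_t$. For large $C_1$ we have $|u|\leq1/4$. Then
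\begin{align*}
\E\big[e^{\lambda\cL_t-3u^2o_t}\mid\text{past}\big]
&=\{1+p(e^{-\Delta_t}-1)\}^\lambda\,\{1+p(e^{u-3u^2}-1)\}\\
&\leq\exp\Big(p\big\{\lambda(e^{-\Delta_t}-1)+e^{u-3u^2}-1\big\}\Big)\leq1.
\end{align*}
To check the last inequality, note that $\lambda(e^{-\Delta_t}-1)\leq-u+u^2$. Also, the bound $\log(1+w)\geq w-w^2$ for $|w|\leq1/2$, applied to $w=u-u^2$, gives $e^{u-3u^2}\leq1+u-u^2$.

If step $t$ is a Gaussian release, its sensitivity is at most one. Therefore
\[
\E[e^{\lambda\cL_t}\mid\text{past}]\leq e^{\lambda(\lambda+1)/(2b^2)}\leq e^{\lambda^2/b^2}.
\]
There are at most $I(I+1)$ such steps.

In every phase, the charge of $j$ is at most $B+1$, because tests vanish at $j$ once it is inactive. Thus $\sum_t\Delta_t^2o_t\leq4I(B+1)/b^2$ on every transcript. Multiplying the conditional bounds gives
\[
\E e^{\lambda\cL}\leq\exp\Big(\frac{\lambda^2}{b^2}\big\{12I(B+1)+I(I+1)\big\}\Big)\leq e^{\lambda\epsilon/2}.
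\]
The second inequality holds for large $C_1$, since $I,B\lesssim\Lambda$ and $\lambda\leq2\Lambda/\epsilon$. By Markov's inequality, $\Pr(\cL>\epsilon)\leq e^{-\lambda\epsilon/2}=\delta$, which implies the claim.
\end{proof}

We can now prove the upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:counts}]
Privacy is Lemma~\ref{lem:priv}. The algorithm draws at most $I(nB+1)(4m+1)$ logistic variables, and $\Pr(|\xi|>t)\leq2e^{-t}$. For large $C_2$, all of them satisfy $b|\xi|\leq T/2$ with probability at least $1-\beta/2$. On this event,
\begin{equation}\label{eq:good}
\operatorname{sc}(g)\geq1\text{ for accepted tests},\qquad \operatorname{sc}(g)\leq2T\text{ for rejected tests}.
\end{equation}
Given the past, $\langle L_q,Z^{(l)}\rangle$ is centered Gaussian with standard deviation at most $v_q$. With probability at least $1-\beta/2$, its absolute value is at most $Cv_q\sqrt\Lambda$ for every row and every phase. Assume that both events occur.

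\emph{Step 1: every record is counted in exactly one phase.}
Put $n_i=2^{-i}n$. We show by induction that $x(\cU_i)\leq n_i$. During phase $i$, consider the potential
\[
\Phi=\sum_{j\in W}\Big(x_j\log\frac{x_j}{\mu_j}-x_j+\mu_j\Big).
\]
Each summand is nonnegative, so removing types cannot increase $\Phi$. Initially $x_j/\mu_j\leq N$, and hence $\Phi\leq n_i(1+\log N)=n_iB/2$. An accepted test lowers $\Phi$ by
\[
x(\log(1+g))-\mu(g)\geq x(g-g^2)-\mu(g)=\operatorname{sc}(g)+x(g^2)\geq1+x(g^2).
\]
So there are at most $n_iB/2$ acceptances, and the phase does not abort. Every removed type has charge at least $B$, which gives
\[
B\,x(\cU_{i+1})\leq\sum_{g\text{ accepted}}x(g^2)\leq n_iB/2.
\]
This completes the induction. Since $n_I<1$, no record has its type in $\cU_I$. The final active sets of the phases are therefore disjoint and cover all records.

\emph{Step 2: the final state of a phase predicts its residuals.}
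All tests of that state were rejected. Apply \eqref{eq:good} to the tests $-a_q/4$ and $-1/4$. This gives
\begin{equation}\label{eq:mass}
\nu(a_q)\leq\frac{3s_q}{2T}+8,\qquad \nu(W)\leq\frac{3n}{2T}+8.
\end{equation}
For $g=f_q^2/4$ we have $g-2g^2\geq g/2$. Thus \eqref{eq:good} and \eqref{eq:f} give
\[
x(f_q^2)\leq2\mu(f_q^2)+16T\leq18T.
\]
The tests $\pm f_q/4$ then give $|x(f_q)-\mu(f_q)|\leq8T+x(f_q^2)/2\leq17T$. Consequently,
\begin{equation}\label{eq:phase}
\big|\tilde s_q^{(i)}-x(a_q\mathbf 1_W)\big|
\leq b\,|\langle L_q,Z^{(l)}\rangle|+|\mu(E_q)-x(E_q)|\lesssim Tv_q.
\end{equation}

\emph{Step 3: the profile bounds $v_q$.}
Fix a row $q$ of level $l$. Put $r=\epsilon s_q/4$ and $k=\epsilon n/4\geq r$. We may assume that $T\geq100/\epsilon$. By \eqref{eq:mass}, every row has mass at most $16\cdot2^I$. Hence every row $q'$ of level $l$ satisfies
\[
\nu(a_{q'})\leq\max\{16,\,2\nu(a_q)\}\leq r/8+16.
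\]
Likewise, $\nu(W)\leq k/8+16$. Let $S$ be a Poisson sample with intensity $\nu$, and put $\gamma^2=\E\,\gamma_2(D^{(l)}_S)^2$. The row sums of $D_S^{(l)}$ and the size of $S$ are Poisson variables. A Poisson variable $Y$ with mean $\theta$ satisfies $\E e^Y\leq e^{2\theta}$.

Suppose first that $r\geq C\Lambda$. The probability that some row sum exceeds $r$, or that $|S|>k$, is at most $(m+1)e^{32-r/2}\leq1/N$. Outside this event, $\gamma_2(D_S^{(l)})\leq\Gamma_A(r,k)$. After deleting repeated columns, we always have $\gamma_2(D_S^{(l)})^2\leq N$. Hence $\gamma^2\leq\Psi(s_q)^2+1$.

If instead $r<C\Lambda$, then $\gamma^2$ is at most the expected largest row sum. By the exponential moment bound, this is at most $\log m+2(r/8+16)\lesssim\Lambda$.

In both cases, Lemma~\ref{lem:dec} gives $V_l\lesssim\Lambda(\Psi(s_q)^2+\Lambda)$, so that $v_q\lesssim\Lambda(1+\Psi(s_q))$. Summing \eqref{eq:phase} over the $I\lesssim\Lambda$ phases yields
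\[
|\tilde s_q-s_q|\lesssim\Lambda^2T(1+\Psi(s_q))\lesssim\Lambda^{9/2}\,\frac{1+\Psi(s_q)}{\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Privacy follows by post-processing. Let $A'$ be the incidence matrix of the sets \eqref{eq:sets}. We claim that
\begin{equation}\label{eq:lift}
\Gamma_{A'}(r,k)\leq(1+\lceil\log_2H\rceil)\,\Gamma_A(r,k).
\end{equation}
Pad $[H]$ to a power of two. Every initial or final segment is a disjoint union of dyadic intervals, at most one of each length. Accordingly, a submatrix of $A'$ with at most $k$ columns and at most $r$ ones per row is a sum of $1+\lceil\log_2H\rceil$ binary matrices, one for each length.

After zero rows are deleted, each summand is block diagonal, with one block for each dyadic interval. After repeated rows and columns are deleted, each block is a submatrix of $A$ with at most $k$ columns and at most $r$ ones per row. Now (F1) gives \eqref{eq:lift}.

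Apply Theorem~\ref{thm:counts} to $A'$, whose logarithmic parameter is at most $2\Lambda$. With probability at least $1-\beta$, every set in \eqref{eq:sets} with true count $t$ is estimated to within $\alpha(t)$. This proves (iii).

For (i), let $\tilde v$ be the private $p$th quantile. All counts within subgroup $q$ have error at most $\alpha(s_q)$. By the definition of $\tilde v$, at least $ps_q-2\alpha(s_q)$ responses are at most $\tilde v$. By its minimality, at most $ps_q+2\alpha(s_q)$ responses are less than $\tilde v$.

For (ii), a set with no records has estimate at most $\alpha(0)$. So the private maximum cannot exceed the true maximum. Suppose that $t\geq1$ responses lie above the private maximum. The estimate of $t$ is at most $\alpha(0)$, and therefore
\[
\epsilon t\leq\epsilon\{\alpha(0)+\alpha(t)\}\lesssim\Lambda^6(1+\sqrt{\epsilon t}).
\]
This gives $\epsilon t\lesssim\Lambda^{12}$. The argument for the minimum is the same.
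\end{proof}

For the lower bound, we use datasets with only $O(1/\epsilon)$ records of each type. Below, $e_j$ is the $j$th coordinate vector.

\begin{lemma}\label{lem:lb}
Let $D$ be a binary matrix with $k\geq1$ columns, let $K=\lfloor1/\epsilon\rfloor$, and suppose that $\delta\sqrt k\leq\epsilon$. Consider a mechanism on $\{0,\ldots,K\}^k$ that is $(\epsilon,\delta)$-differentially private with respect to the pairs $z,z+e_j$. Suppose that its output $\hat y$ satisfies
$\Pr(|\hat y_q-(Dz)_q|\leq\alpha)\geq1/2$
for every input $z$ and every row $q$. Then $\gamma_2(D)\lesssim\epsilon(1+\alpha)$.
\end{lemma}

\begin{proof}
\emph{A dual certificate.}
Choose $P,Q$ attaining the maximum in (F2), and take a singular value decomposition $P^{1/2}DQ^{1/2}=U\Sigma V^\top$. Put $Y=P^{1/2}UV^\top Q^{1/2}$. The numbers
\[
\kappa_q=\sum_jY_{qj}D_{qj}=(U\Sigma U^\top)_{qq}
\]
are nonnegative and sum to $\gamma_2(D)$. Since $UV^\top$ is a contraction, the Cauchy--Schwarz inequality gives, for every vector $F$,
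\begin{equation}\label{eq:Y}
\sum_q\|Y_q\|\leq1,\qquad \sum_j|(Y^\top F)_j|\leq\|F\|_\infty,\qquad |(Y^\top F)_j|\leq\sqrt{Q_{jj}}\,\|F\|_\infty.
\end{equation}

\emph{A prior.}
Let the coordinates of $z$ be independent, with probability mass function
$\pi(i)\propto\min(i+1,K+1-i)^2$ on $\{0,\ldots,K\}$. The normalizing sum has order $K^3$, and $K\geq1/(2\epsilon)$. Hence
\[
\pi(K)\leq\min(1/2,\,C\epsilon^3),\qquad \pi(i)\leq4\pi(i+1)\quad(i<K).
\]
With $\pi(-1)=0$, define
\[
\eta(i)=\frac{\pi(i-1)-\pi(i)\ind{i<K}}{\pi(i)}.
\]
Then $|\eta(i)|\leq4/\min(i+1,K+1-i)$, so $\E\eta(z_j)^2\lesssim\epsilon^2$. Also $\E\eta(z_j)=0$. Summation by parts gives, for every function $h$,
\begin{equation}\label{eq:parts}
\E\big[\ind{z_j<K}\{h(z+e_j)-h(z)\}\big]=\E[\eta(z_j)h(z)].
\end{equation}

\emph{A statistic.}
Put $a=1+\alpha$. Let $F_q(z,\hat y)$ be $(Dz)_q-\hat y_q$, clipped to $[-a,a]$, and let $\phi_j(z,\hat y)=(Y^\top F(z,\hat y))_j$. Write $\E_z$ for expectation over the output on input $z$. Consider
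\[
\Xi=\sum_j\E\Big[\ind{z_j<K}\,\E_z\big\{\phi_j(z+e_j,\hat y)-\phi_j(z,\hat y)\big\}\Big].
\]

We first bound $\Xi$ from below. Because $D$ is binary,
\[
F_q(z+e_j,\hat y)-F_q(z,\hat y)=D_{qj}\,\omega_q(z,\hat y),
\]
where $\omega_q\in[0,1]$ is the increment of the clipping function over a unit step. It does not depend on $j$, and it equals one when $|\hat y_q-(Dz)_q|\leq\alpha$. Thus $\E\omega_q\geq1/2$, and
\[
\Xi=\sum_q\E\Big[\omega_q\sum_jY_{qj}D_{qj}\ind{z_j<K}\Big].
\]
The inner sum has mean $(1-\pi(K))\kappa_q$ and standard deviation at most $\sqrt{\pi(K)}\,\|Y_q\|$. By \eqref{eq:Y},
\begin{equation}\label{eq:Xi}
\Xi\geq\gamma_2(D)/4-C\epsilon^{3/2}.
\end{equation}

To bound $\Xi$ from above, write $\Xi=\Xi_1+\Xi_2$, where
\begin{align*}
\Xi_1&=\sum_j\E\big[\ind{z_j<K}\{\E_{z+e_j}\phi_j(z+e_j,\hat y)-\E_z\phi_j(z,\hat y)\}\big],\\
\Xi_2&=\sum_j\E\big[\ind{z_j<K}\,(\E_z-\E_{z+e_j})\,\phi_j(z+e_j,\hat y)\big].
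\end{align*}
By \eqref{eq:parts}, independence of the coordinates, and \eqref{eq:Y},
\[
\Xi_1=\sum_q\E\Big[F_q\sum_jY_{qj}\eta(z_j)\Big]\lesssim a\epsilon\sum_q\|Y_q\|\leq a\epsilon.
\]
For adjacent $z,z'$ and a bounded function $\phi$ of the output, privacy gives
\[
|\E_z\phi-\E_{z'}\phi|\leq(e^\epsilon-1)\,\E_{z'}|\phi|+2\delta\|\phi\|_\infty.
\]
Indeed, clipping the density under $z$ to within a factor $e^{\epsilon}$ of the density under $z'$ changes it by at most $2\delta$ in $L^1$. Using this bound, $\pi(i)\leq4\pi(i+1)$ and \eqref{eq:Y}, we obtain
\[
\Xi_2\leq8\epsilon\,\E\sum_j|\phi_j(z,\hat y)|+2\delta a\sum_j\sqrt{Q_{jj}}\leq8\epsilon a+2\delta a\sqrt k\leq10\epsilon a.
\]
Thus $\Xi\lesssim\epsilon a$. Comparing this with \eqref{eq:Xi} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\Psi(s)>0$. Let $D$ attain $\Psi(s)$, and delete its zero rows. It has $k$ columns with $1\leq k\leq\epsilon n/4$, and row sums $w_q\leq\epsilon s/4$. In particular, $\delta\sqrt k\leq k/n\leq\epsilon$. Let $K=\lfloor1/\epsilon\rfloor$ and $z\in\{0,\ldots,K\}^k$.

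In case (i), use the dataset with $z_j$ records of the type indexed by column $j$. It has at most $n$ records, and each subgroup indexed by a row of $D$ has size $(Dz)_q\leq s$. Lemma~\ref{lem:lb} applies directly.

In case (ii), give each of these types $3K$ fixed records. Choose their responses to be distinct across all types and smaller than $H$. This is possible because $3Kk<n\leq H$. Then add $z_j$ records of type $j$ with response $H$. The dataset has at most $4Kk\leq n$ records, and subgroup $q$ has size
\[
s_q=3Kw_q+(Dz)_q\leq4Kw_q\leq s.
\]

Let $v$ be the released quantile of subgroup $q$. Let $t_q$ be the number of fixed records in the subgroup with response at most $v$, which can be computed without knowing $z$. If $v<H$, the rank interval of $v$ lies in $[t_q-1,t_q]$. If $v=H$, its left endpoint is $t_q=3Kw_q\geq ps_q$. In either case, rank error at most $\alpha$ implies $|t_q-ps_q|\leq\alpha+1$.

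Therefore $\hat y_q=t_q/p-3Kw_q$ is a private estimate of $(Dz)_q$ whose error is at most $4(\alpha+1)$ with probability at least $1/2$. Lemma~\ref{lem:lb} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discs}]
Put $r=\epsilon s/4$ and $k=\epsilon n/4$, so that $1\leq r\leq k$. By Corollary~\ref{cor:char}, it suffices to show that $\Gamma_A(r,k)=\widetilde\Theta(r^{1/4})$.

For the lower bound, restrict $A$ to a square subgrid with $\lfloor\sqrt r\rfloor^2$ points. This is possible since $r\leq N$. On a finite set, every subset cut out by a halfplane is also cut out by a disc. By (F4) and (F5),
\[
\Gamma_A(r,k)\gtrsim r^{1/4}/\sqrt{\log(2+r)}.
\]

For the upper bound, let $D$ be a submatrix with $k'\leq k$ columns and at most $r$ ones per row. Lift its points to the paraboloid in $\re^3$, so that discs become lower halfspaces. By (F6), there are sets $S_1,S_2,\ldots$ of columns, each of size $O(r)$ and with total size at most $Ck'$, such that the support of each row lies in one of them. If $k'\leq r$, a single set suffices. Assign each row to one such set.

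By (F4) and (F5), the block formed by $S_i$ and its assigned rows has factorization norm $O(r^{1/4}\log^{3/2}(2+r))$. Take an optimal factorization of each block, extend the right factors by zero, and stack them. Each row uses only the coordinates of its own block. At least half of the columns lie in at most $2C$ of the sets, and those columns of the stacked factor have norm at most $\sqrt{2C}$.

The restriction of $D$ to those columns therefore has factorization norm $O(r^{1/4}\log^{3/2}(2+r))$. Delete them and repeat. After $O(\log(2+k))$ rounds, the triangle inequality gives
\[
\gamma_2(D)\lesssim r^{1/4}\log^{5/2}(2+k).\qedhere
\]
\end{proof}

\section{Differentially private quantiles and counting queries}\label{app:lit}

For a single sample, private quantiles are studied by \citet{Smith11}, \citet{GJK21}, \citet{KSS22} and \citet{Durfee23}. \citet{Ramsay24} analyze these methods and combine them into a boxplot. Running them separately on overlapping subgroups incurs a composition cost that grows with the overlap.

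Sharing noise among counting queries through a factorization goes back to the matrix mechanism of \citet{Li10}. \citet{MN12} connect the error to discrepancy, and determine the average error for halfspaces in terms of the size of the universe. \citet{NTZ13} give mechanisms that are nearly optimal for each family, and \citet{ENU20} characterize the large-database regime by factorization norms. For small databases, \citet{NTZ13} and \citet{Nikolov15} compare the mean squared error with lower bounds from submatrices that have about $\epsilon n$ columns. Their separation of large and small spectral directions is the closest precedent for Lemma~\ref{lem:dec}. Our decomposition is taken relative to a privately learned measure, and it controls every row.

The closest work on sizes is \citet{PREM25}. For any family, they obtain a relative error $\zeta$ together with an additive error polynomial in $1/\zeta$, $1/\epsilon$ and logarithms. Theorem~\ref{thm:counts} implies a guarantee of this kind for the counts, since $\Psi(s)/\epsilon\leq\sqrt{s/\epsilon}$. For families containing suitable binary Hadamard submatrices, Theorem~\ref{thm:lower} shows that this order is necessary. Discrepancy bounds that depend on the size of a set were developed, without privacy, by \citet{HS11} and \citet{Ezra16}.

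Several ingredients of our proofs have earlier sources. The relative entropy argument is that of private multiplicative weights \citep{HR10}. Its combination with the removal of parts of the domain appears in \citet{PREM25}. Tests that depend on the current estimate are familiar from multicalibration \citep{HKRR18}. Lemma~\ref{lem:priv} adapts to signed, weighted tests the ideas of charging individuals for accepted tests \citep{KMS21,CL23} and of individual privacy filters \citep{FZ21}. The leave-one-out comparison of leverage scores in Lemma~\ref{lem:dec} is related to \citet{Cohen15}. Lemma~\ref{lem:lb} combines duality for $\gamma_2$ with a correlation argument in the style of \citet{BUV14} and \citet{CWZ23}.

\section{Auxiliary results}\label{app:aux}

We use the following known facts. Only Corollary~\ref{cor:discs} depends on (F4)--(F6).

\begin{enumerate}
\item[(F1)] The function $\gamma_2$ is a norm. It does not increase when rows or columns are deleted, and it is unchanged when they are repeated. For a block diagonal matrix, it is the maximum over the blocks. It is at most the largest row norm, and at most the largest column norm. See \citet{LSS08} and \citet{MNT20}.

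\item[(F2)] We have $\gamma_2(D)=\max\|P^{1/2}DQ^{1/2}\|_{\mathrm{tr}}$. The maximum is over nonnegative diagonal matrices $P,Q$ of trace one, and $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values \citep{LSS08}.

\item[(F3)] If $S$ is a Poisson sample with intensity $\nu$ and $h\geq0$, then
$\E\sum_{j\in S}h(j,S)=\sum_j\nu_j\,\E h(j,S+j)$.
On a finite set, this follows from $\E[Yf(Y)]=\theta\,\E f(Y+1)$ for $Y\sim\mathrm{Poisson}(\theta)$.

\item[(F4)] The discrepancy of $D$ is the minimum of $\|D\chi\|_\infty$ over sign vectors $\chi$, and $\herdisc(D)$ is the largest discrepancy of a submatrix. If $D$ has $t$ distinct rows, then \citep{MNT20}
\[
\frac{\gamma_2(D)}{\log(2+t)}\lesssim\herdisc(D)\lesssim\gamma_2(D)\sqrt{\log(2+t)}.
\]

\item[(F5)] Discs cut out $O(t^3)$ subsets of any $t$ points in the plane, and this set system has discrepancy $O(t^{1/4}\sqrt{\log(2+t)})$ \citep{MWW93}. Halfplanes on a square grid with $t$ points have discrepancy $\Omega(t^{1/4})$ \citep{Alexander90,CMS95}.

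\item[(F6)] Given $k$ points in $\re^3$ and $1\leq r\leq k$, there are $O(k/r)$ subsets of size $O(r)$ with the following property: if a lower halfspace contains at most $r$ of the points, then those points all lie in one of the subsets. This is the shallow cutting lemma of \citet{Matousek92}, stated through point--plane duality.
\end{enumerate}

\end{document}
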